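# Sliced mode regression and the exact threshold for root-T estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a dynamic system of $G$ equations in which each linear combination of the dependent variables has a conditional mode that is linear in the regressors. The errors may be skewed, and the modes of different combinations need not add up. The parameter of interest is the least squares reconciliation of these modes. We call it the sliced mode; in general it differs from the joint mode. Suppose that the data are stationary and geometrically mixing, the regressors are not collinear, the conditional densities are bounded, and the density of each combination falls at least quadratically from its peak. Let the joint conditional density have $s$ square-integrable derivatives, for an integer $s\ge0$. We prove that the sliced mode can be estimated uniformly at rate $\sqrt T$ if and only if $G\ge5$ and $G+2s\ge8$. In particular, without smoothness eight equations are enough and seven are not. When both inequalities hold, we construct an asymptotically normal estimator and a consistent estimator of its covariance matrix.

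JEL classification code: C13, C14, C32, C36.

Key words: Conditional mode, Higher-order estimation, Minimax bounds, Radon transform, Vector autoregression.

## 1. INTRODUCTION

The mode is most informative when a distribution is skewed, and this is also when it is hardest to estimate. A kernel estimator with a fixed bandwidth converges at rate $\sqrt T$, but it needs a condition such as symmetry to be centred on the mode (Lee, 1993; Chacón and Fernández Serrano, 2024). Estimators that allow for skewness converge more slowly (Kemp and Santos Silva, 2012; Zhang, Kato, and Ruppert, 2020).

Systems of equations appear to make matters worse. Kemp, Parente, and Santos Silva (2015) estimate the conditional joint mode of $G$ dependent variables. With three derivatives, their rate can be made arbitrarily close to $T^{2/(6+G)}$. Slow rates are intrinsic to locating the peak of a density (Romano, 1988; Klemelä, 2005). In the related problem of density estimation, an independence structure recovers only the univariate rate (Lepski and Rebelles, 2020).

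Kemp, Parente, and Santos Silva (2015) also stress that the joint mode is not the vector of marginal modes. More generally, the mode of a sum is not the sum of the modes; see Galarza, Mercado Londoño, and Lachos (2026) for the consequences in forecasting. A system therefore has a whole family of modal forecasts, one for each aggregate, spread, or portfolio, and usually no single vector reproduces them all. We study the vector that comes closest in the least squares sense, which we call the sliced mode. Its definition involves no bandwidth, and for one equation it is the ordinary mode.

We determine exactly when this parameter can be estimated at the parametric rate. We assume stationary, geometrically mixing data, non-collinear regressors, bounded conditional densities, and modes that are linear in the regressors and at least quadratically peaked. If the joint conditional density has an integer number $s\ge0$ of square-integrable derivatives, then uniform root-$T$ estimation is possible if and only if

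$$G\ge5\qquad\text{and}\qquad G+2s\ge8. \tag{1}$$

No symmetry, independence across equations, additivity of modes, or moment condition is imposed. With eight equations the joint density may even be discontinuous.

The two inequalities have different origins. The first gives the linear approximation to the parameter a finite variance. The second comes from the nonlinearity of the mode and accounts for most of our work. When it fails, a density can conceal many small displacements of the modes in narrow cones of directions, and their total effect cannot be recovered. When it holds, we reach the parametric rate by choosing a bandwidth for each direction and applying a second-order correction.

Several ingredients are borrowed. The parameter is the modal analogue of the projection median of Durocher and Kirkpatrick (2009); see also Kong and Mizera (2012) on directional quantiles. Sando and Hino (2020) use modes of projections for principal component analysis. That averaging nonparametric estimates can restore the parametric rate is familiar from Powell, Stock, and Stoker (1989). The smoothness of typical projections is classical (Natterer, 1986; Peres and Schlag, 2000). Our estimator combines the selection rule of Lepski (1990) with a correction in the tradition of Bickel and Ritov (1988), Birgé and Massart (1995), and Robins et al. (2008). The main lower bound uses priors with matching moments, as in Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Our contribution is the characterization (1) and the constructions that prove it.

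Section 2 defines the model and the estimator and states the results. Section 3 applies them to simultaneous equations, and Section 4 concludes. The proofs are in the appendix.

## 2. MAIN RESULTS

### 2.1. Model and estimator

We observe $\{(Y_t,Z_t)\}_{t=1}^T$, where $Y_t$ is $G\times1$ with $G\ge2$, and the $K\times1$ vector $Z_t$ may include lags of $Y_t$. Let $\mathcal F_{t-1}$ be generated by $\{(Y_{t-1-j},Z_{t-j})\}_{j\ge0}$. Write $\mathbb S$ for the unit sphere of $\mathbb R^G$ and $\sigma$ for the uniform probability on it. The model is

$$\operatorname{Mode}(\theta'Y_t\mid\mathcal F_{t-1})=\beta(\theta)'Z_t,\qquad\theta\in\mathbb S, \tag{2}$$

where the dependence of $\beta(\theta)$ on $\theta$ is left unspecified.

For example, let $Y_t=\Pi Z_t+(\lambda'Z_t)\varepsilon_t$, where $\lambda'Z_t>0$ and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. Then (2) holds with $\beta(\theta)=\Pi'\theta+\operatorname{Mode}(\theta'\varepsilon_t)\lambda$. Allowing this function to be nonlinear in $\theta$ matters. If the elements of $\varepsilon_t$ are independent, with smooth and rapidly decreasing densities, then linearity forces all of them to be symmetric (Appendix A2).

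The *conditional sliced mode* is $A_0Z_t$, where

$$A_0=\arg\min_A\int\|\beta(\theta)-A'\theta\|^2d\sigma(\theta)=G\int\theta\,\beta(\theta)'d\sigma(\theta). \tag{3}$$

It is equivariant under translations, orthogonal transformations, and a common change of scale. It does depend on the relative units of the variables.

It costs nothing to treat the more general parameter

$$\mu_0=\int q(\theta)'\beta(\theta)\,d\sigma(\theta),$$

where $q$ is a known, bounded, measurable matrix function with $K$ rows. The choice $q(\theta)'=G(I_K\otimes\theta)$ gives $\operatorname{vec}(A_0)$. Other choices average over combinations close to an aggregate of interest, or measure departures from additivity.

We assume a known bound $B>0$ on $\|\beta(\theta)\|$. Set $\mathcal B=\{b:\|b\|\le B+1\}$ and $\ell=\lceil(\ln T)^2\rceil$. Let $I_1$ and $I_3$ contain the first and the last $\lfloor T/\ell\rfloor$ dates. Let $I_2$ contain the dates in between, less $\ell$ at each end. With $\phi$ the standard normal density, put $\mathcal K_h(x)=h^{-1}\phi(x/h)$, $w(z)=(1+\|z\|)^{-3}$, $w_t=w(Z_t)$, and

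$$\widehat R_{i,h}(b)=|I_i|^{-1}\sum_{t\in I_i}w_t\,\mathcal K_h(b'Z_t-\theta'Y_t).$$

This is a weighted version of the criterion of Kemp and Santos Silva (2012), applied to $\theta'Y_t$. We usually suppress $\theta$, and $\nabla$ denotes differentiation in $b$. For each direction the estimator has three steps.

*Step 1 (Bandwidth).* Consider the powers of two in $[T^{-1/2},1]$, and put $v_j(h)=\ell^2(Th^{2j+1})^{-1/2}$. Let $\widehat h$ be the largest $h$ in this grid such that

$$\sup_{b\in\mathcal B}\|\nabla^j\widehat R_{1,h}(b)-\nabla^j\widehat R_{1,h'}(b)\|\le4v_j(h')$$

for $j=1,2$ and all grid points $h'\le h$.

*Step 2 (Pilot).* Let $\widetilde\beta$ be a measurably chosen maximizer of $\widehat R_{1,\widehat h}$ on $\mathcal B$, and let $\widetilde J=-\nabla^2\widehat R_{1,\widehat h}(\widetilde\beta)$. Put $H=\widetilde J^{-1}$ if $\widetilde\beta$ is interior to $\mathcal B$ and $\widetilde J\succeq\ell^{-1}I_K$. Otherwise put $H=0$.

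*Step 3 (Correction).* With $\delta=T^{-0.255}$ and $\gamma=T^{-0.225}$, compute $\widehat g=\nabla\widehat R_{2,\delta}(\widetilde\beta)$, $\widehat J=-\nabla^2\widehat R_{3,\gamma}(\widetilde\beta)$, and

$$\widehat\beta=\widetilde\beta+(2H-H\widehat JH)\,\widehat g. \tag{4}$$

The estimators are

$$\widehat\mu_T=\int q'\widehat\beta\,d\sigma,\qquad\widehat A_T=G\int\theta\,\widehat\beta'\,d\sigma .$$

In a single direction, (4) is noisy but has very little bias. Integration over directions then reduces the noise. The procedure does not require knowledge of the smoothness of the density.

### 2.2. Asymptotic results

Let $f_t$ and $p_{t\theta}$ be the densities of $Y_t$ and $\theta'Y_t$ given $\mathcal F_{t-1}$. We write $\|f\|_{H^s}^2$ for the sum of the squared $L^2$ norms of $f$ and its weak derivatives up to order $s$. Fix an integer $s\ge0$ and a constant $L\ge1$. Conditions on the densities are required almost surely and for almost every $\theta$.

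A1. *(Stationarity and Mixing)* $\{(Y_t,Z_t)\}$ is strictly stationary, and its absolute regularity coefficient at lag $j$ is at most $Le^{-j/L}$.

A2. *(Conditional Density)* $f_t\le L$, $p_{t\theta}\le L$, and $\|f_t\|_{H^s}\le L$.

A3. *(Modes)* The function $\beta$ is measurable, $\|\beta(\theta)\|\le B$, and $p_{t\theta}$ is continuous, with

$$p_{t\theta}(\beta(\theta)'Z_t)-p_{t\theta}(\beta(\theta)'Z_t+x)\ge L^{-1}\min(x^2,1)\quad\text{for all }x.$$

A4. *(No Multicollinearity)* $\mathrm E[(1+\|Z_t\|)^{-5}Z_tZ_t']\succeq L^{-1}I_K$.

Let $\mathcal P$ be the class of laws satisfying A1–A4. For the impossibility statements we take $L\ge L_0$, a constant depending only on $G$, $K$, and $s$. This ensures that $\mathcal P$ contains small perturbations of the normal model.

When $s=0$, the last part of A2 follows from the first, so only boundedness is required. Assumption A4 holds for some $L$ whenever the regressors are not collinear. In the example of Subsection 2.1, suppose that $G\ge8$ and that $\lambda'Z_t$ is bounded above and away from zero. Then A2 and A3 hold, with $s=0$ and suitable constants, for every strongly log-concave error distribution (Appendix A2). This includes a normal distribution truncated to any convex set with non-empty interior.

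Call $A_0$ *root-$T$ estimable* if some estimator $\widetilde A_T$ satisfies

$$\lim_{x\to\infty}\limsup_{T\to\infty}\sup_{P\in\mathcal P}P\big(\sqrt T\|\widetilde A_T-A_0\|>x\big)=0.$$

**Theorem 1 (Threshold)** *Let $L\ge L_0$. Under Assumptions A1–A4, $A_0$ is root-$T$ estimable if and only if $G\ge5$ and $G+2s\ge8$.*

The required number of equations is thus eight for $s=0$, six for $s=1$, and five for $s\ge2$. The next four theorems give the two halves of this result in more detail.

Define $D(\theta)=-\mathrm E[w_t\,p_{t\theta}''(\beta(\theta)'Z_t)Z_tZ_t']$. For a matrix function $M(\theta)$ and a vector function $b(\theta)$, let

$$\psi[M,b,h](y,z)=w(z)\int q(\theta)'M(\theta)z\;\mathcal K_h'(b(\theta)'z-\theta'y)\,d\sigma(\theta).$$

**Theorem 2 (Asymptotic Normality)** *Under Assumptions A1–A4 and (1), $D(\theta)$ exists and is positive definite for almost every $\theta$. As $h\to0$, $\psi[D^{-1},\beta,h](Y_t,Z_t)$ converges in mean square to a limit $\psi_t$ with $\mathrm E(\psi_t\mid\mathcal F_{t-1})=0$, and*

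$$\sqrt T(\widehat\mu_T-\mu_0)=T^{-1/2}\sum_{t=1}^T\psi_t+o_p(1)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\Sigma=\mathrm E(\psi_t\psi_t').$$

*The remainder is $o_p(1)$ uniformly over $\mathcal P$, and $\Sigma$ is bounded over $\mathcal P$.*

Standard errors can be computed from the pilot estimates.

**Theorem 3 (Variance Estimation)** *Let $\widetilde\psi_t=\psi[H,\widetilde\beta,\delta](Y_t,Z_t)$. Under the conditions of Theorem 2,*

$$|I_2|^{-1}\sum_{t\in I_2}\widetilde\psi_t\widetilde\psi_t'\xrightarrow{p}\Sigma.$$

*If $\mu_0=\operatorname{vec}(A_0)$ and $f_t>0$ almost everywhere, then $\Sigma$ is positive definite.*

We turn to the limits on estimation. The infima below are over all estimators.

**Theorem 4 (Lower Bound I)** *Let $L\ge L_0$ and $G+2s\le7$. Put $\kappa=2$ if $G+2s=7$ and $\kappa=1$ otherwise. Then, for every $\epsilon>0$,*

$$\liminf_{T\to\infty}\,\inf_{\widetilde A_T}\sup_{P\in\mathcal P}P\big(\|\widetilde A_T-A_0\|>T^{-\kappa/5-\epsilon}\big)\ge\tfrac12.$$

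**Theorem 5 (Lower Bound II)** *Let $L\ge L_0$ and $G\le4$. Then, for every $x>0$,*

$$\liminf_{T\to\infty}\,\inf_{\widetilde A_T}\sup_{P\in\mathcal P}P\big(\sqrt T\|\widetilde A_T-A_0\|>x\big)\ge\tfrac12.$$

Both bounds are proved with independent observations, so serial dependence plays no part in them. For $s=0$, the best exponent of $T$ is at most $1/5$ with six equations, at most $2/5$ with seven, and $1/2$ with eight.

A heuristic explains the number eight. Projection gains $(G-1)/2$ derivatives in mean square over directions. When $G+2s=8$, a typical projection therefore has just under three bounded derivatives. Its mode and curvature can be estimated with errors of about $T^{-2/7}$ and $T^{-1/7}$. An ordinary Newton step leaves their product, $T^{-3/7}$, which is too large. The correction (4) leaves $T^{-4/7}$. Because smoothness is controlled only on average over directions, Step 1 lets the bandwidth vary with $\theta$.

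## 3. SYSTEMS OF LINEAR SIMULTANEOUS EQUATIONS

Consider the structural system $Y_t'\Gamma_0+Z_t'\Psi_0=V_t'$, where $\Gamma_0$ is non-singular and the first element of $Z_t$ is one. Its reduced-form coefficients are given by $\Pi_0'=-\Psi_0\Gamma_0^{-1}$. Suppose that the conditioning variables do not move the mode of any combination of the structural errors:

$$\operatorname{Mode}(\lambda'V_t\mid\mathcal F_{t-1})=m(\lambda),\qquad\lambda\ne0, \tag{5}$$

where $m$ is an unknown non-random function. Other features of the conditional distribution may change over time.

**Corollary 1 (Structural Parameters)** *Under Assumptions A1–A4, (1), and (5), the last $K-1$ columns of $A_0$ and $\Pi_0$ coincide. Any continuously differentiable function of these columns, evaluated at $\widehat A_T$, is $\sqrt T$-consistent and asymptotically normal.*

Indeed, (5) gives $\beta(\theta)'Z_t=\theta'\Pi_0Z_t+m(\Gamma_0^{-1}\theta)$. By A4, $\beta(\theta)$ and $\Pi_0'\theta$ differ only in their first element. The claims follow from (3), Theorem 2, and the delta method. The corollary covers the structural slopes of an equation identified by excluding non-constant regressors under the classical rank condition.

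## 4. CONCLUDING REMARKS

Under Assumptions A1–A4, the least squares reconciliation of the modal forecasts of a system can be estimated at the parametric rate exactly when $G\ge5$ and $G+2s\ge8$. Additional equations slow down estimation of the joint mode. For the sliced mode they substitute for smoothness, at two equations per derivative.

Three questions remain open. We have not determined the exact rates below the threshold, or the threshold for non-integer $s$. Also, the tuning constants were chosen to make the proofs transparent, and the behaviour of the estimator in finite samples has yet to be studied.

## APPENDIX

### A1. Proofs

Theorem 1 follows from Theorem 2 with Chebyshev's inequality, together with Theorems 4 and 5.

Throughout, $T$ is large and null sets of directions are ignored. Until the end of Lemma 3 we assume (1), and the constants $C,c>0$ depend only on $G,K,s,L,B$, and $q$. We write $a\lesssim b$ for $a\le C\ell^Cb$. A quantity is *negligible* if it is $O(T^{-a})$ for every $a$. For a function of $(y,z)$, $\|\cdot\|_2$ is the $L^2$ norm under the law of $(Y_t,Z_t)$.

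We use two consequences of A1. First, the joint law of at most $T$ blocks of observations, separated by at least $\ell$ dates, is within total variation distance $TLe^{-\ell/L}$ of the product of their laws (Yu, 1994). This distance is negligible, so we may treat the three subsamples as independent. Second, if a fixed function $u$ is bounded by $T^C$, then

$$\operatorname{Var}\Big(|I_i|^{-1}\sum_{t\in I_i}u(Y_t,Z_t)\Big)\lesssim T^{-1}\|u\|_2^2+\text{a negligible term}. \tag{6}$$

To see this, bound the covariances at lags below $\ell$ by $\|u\|_2^2$, and the others by $4\|u\|_\infty^2$ times the mixing coefficient.

Let $\varphi_t$ be the characteristic function of $f_t$, and define

$$S(\theta)^2=1+\mathrm E\int_{\mathbb R}(1+|\tau|)^7|\varphi_t(\tau\theta)|^2d\tau,\qquad e_1=S^{3/7}T^{-2/7},\qquad e_2=S^{5/7}T^{-1/7}.$$

Note that $e_1\le e_2$, $Se_1=e_2^2$, and $e_1e_2^2\le S^2T^{-4/7}$. Finally, let

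$$R_h(b)=\mathrm E\widehat R_{i,h}(b)=\mathrm E[w_t(\mathcal K_h*p_{t\theta})(b'Z_t)],\qquad R_0(b)=\mathrm E[w_tp_{t\theta}(b'Z_t)].$$

**Proof of Theorem 2** By the Cramér–Wold device we may assume that $q$ has one column. Lemma 1 below gives the claims about $D$. Lemma 3(i) shows that $\psi[D^{-1},\beta,h]$ has a limit $\psi$ with

$$\|\psi\|_2\le C,\qquad\|\psi[D^{-1},\beta,h]-\psi\|_2^2\le Ch. \tag{7}$$

The conditional mean of $\psi[D^{-1},\beta,h](Y_t,Z_t)$ given $\mathcal F_{t-1}$ is

$$w_t\int q'D^{-1}Z_t\,(\mathcal K_h*p_{t\theta})'(\beta'Z_t)\,d\sigma.$$

Since $p_{t\theta}'(\beta'Z_t)=0$, Lemma 1(i)–(ii) shows that this tends to zero in $L^1$. Hence $\psi_t=\psi(Y_t,Z_t)$ is a martingale difference.

*Preliminary bounds.* Let $\Theta$ be the set in Lemma 2. In every direction, $\|\widehat\beta-\beta\|\lesssim\delta^{-2}\gamma^{-3}=T^{1.185}$. The directions outside $\Theta$ therefore contribute $O_p(T^{-0.8})$ to $\widehat\mu_T-\mu_0$.

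For $\theta\in\Theta$, put $d=\beta-\widetilde\beta$ and, for $h\ge0$,

$$g_h=\nabla R_h(\widetilde\beta),\qquad J_h=-\nabla^2R_h(\widetilde\beta),\qquad W_h=2H-HJ_hH.$$

Lemmas 1 and 2, together with $\nabla R_0(\beta)=0$, give

$$\|d\|\lesssim e_1,\qquad\|\widetilde J-J_0\|\lesssim e_2,\qquad\|J_0-D\|\lesssim e_2^2,\qquad\|g_0-J_0d\|\lesssim e_1e_2^2,$$

$$\|g_\delta-g_0\|\lesssim S\delta^2,\qquad\|W_\gamma-W_0\|\lesssim S\gamma.$$

If $H\ne0$, the pilot satisfies its first-order condition, so $\|g_0\|\lesssim e_1$. In that case we also have $\|I-HJ_0\|=\|H(\widetilde J-J_0)\|\lesssim e_2$. Since $W_0-H=(I-HJ_0)H$, it follows that $\|W_0-H\|\lesssim e_2$.

We claim that, on all of $\Theta$,

$$\|W_0g_0-d\|\lesssim e_1e_2^2,\qquad\|H-D^{-1}\|+\|W_0-D^{-1}\|\lesssim e_2. \tag{8}$$

There are three cases.

(a) If $H\ne0$ and $e_2\le1$, apply the preceding bounds to the identities

$$W_0g_0-d=-(I-HJ_0)^2d+W_0(g_0-J_0d),\qquad H-D^{-1}=H(D-\widetilde J)D^{-1}.$$

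(b) If $H\ne0$ and $e_2>1$, then $\|W_0\|+\|H\|+\|D^{-1}\|\lesssim e_2$ and $\|g_0\|+\|d\|\lesssim e_1$, which suffices.

(c) If $H=0$, then either $\|d\|\ge1$ or $\|\widetilde J-D\|\ge c$. Hence $1\lesssim e_1+e_2+e_2^2$, which implies $1\lesssim e_2$. As $W_0=0$, (8) follows again.

Now decompose

$$\widehat\beta-\beta=(W_\gamma g_\delta-d)-H(\widehat J-J_\gamma)H\widehat g+W_\gamma(\widehat g-g_\delta). \tag{9}$$

Let $X_1,X_2,X_3$ be the integrals over $\Theta$ of $q'$ times the three terms.

*The bias term.* Write

$$W_\gamma g_\delta-d=(W_0g_0-d)+W_\gamma(g_\delta-g_0)+(W_\gamma-W_0)g_0.$$

The last two terms vanish if $H=0$. Otherwise they are $\lesssim S^2\delta^2$ and $\lesssim S\gamma e_1$, because $\|W_\gamma\|\lesssim S$. Since $\int S^2d\sigma\le C$,

$$|X_1|\lesssim T^{-4/7}+\delta^2+\gamma T^{-2/7}\lesssim T^{-0.51}.$$

*The quadratic term.* Given the first two subsamples, $X_2$ is the centred average over $I_3$ of

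$$u(y,z)=w(z)\int_\Theta(q'Hz)(z'H\widehat g)\,\mathcal K_\gamma''(\widetilde\beta'z-\theta'y)\,d\sigma.$$

By Lemma 3(ii), $\|u\|_2^2\lesssim\gamma^{-1}\int_\Theta\|H\widehat g\|^2d\sigma$. Because $p_{t\theta}\le L$, each summand of $\widehat g$ has second moment at most $C\delta^{-3}$. Applying (6) given the first subsample,

$$\mathrm E\int_\Theta\|H\widehat g\|^2d\sigma\lesssim\int(e_1^2+S^2\delta^4)\,d\sigma+(T\delta^3)^{-1}\lesssim T^{-0.235}.$$

A second application of (6) gives $\mathrm EX_2^2\lesssim T^{-1}\gamma^{-1}T^{-0.235}=T^{-1.01}$.

*The linear term.* Given the first subsample, $X_3$ is the centred average over $I_2$ of $\widehat\psi=\psi[1_\Theta W_\gamma,\widetilde\beta,\delta]$. Put $\psi^*=\psi[D^{-1},\beta,T^{-2}]$. Lemmas 2 and 3(i), with (8), yield

$$\mathrm E\|\widehat\psi-\psi^*\|_2^2\lesssim\delta+\int(e_2^2+S^2\gamma^2+e_1)\,d\sigma+T^{-2}\lesssim T^{-1/4}.$$

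Both functions are bounded by a power of $T$. By (6), the centred average of their difference has mean square $\lesssim T^{-5/4}$. By (7), $\|\psi^*-\psi\|_2\le C/T$.

Combining these bounds, we have, uniformly over $\mathcal P$,

$$\widehat\mu_T-\mu_0=|I_2|^{-1}\sum_{t\in I_2}\psi_t+o_p(T^{-1/2}).$$

This statement involves only the three subsamples, so it also holds under their true joint law. The $\psi_t$ are orthogonal and $|I_2|/T\to1$, so the average may be extended to the whole sample. The central limit theorem for stationary ergodic martingale differences with finite variance (Billingsley, 1961) completes the proof. □

**Proof of Theorem 3** By Lemma 3(i), (7), (8), and the bound $\|H\|\lesssim1$ outside $\Theta$, we have $\mathrm E\|\psi[H,\widetilde\beta,\delta]-\psi\|_2^2\to0$. Hence $|I_2|^{-1}\sum_{I_2}\|\widetilde\psi_t-\psi_t\|^2=o_p(1)$. Consistency follows from the Cauchy–Schwarz inequality and the ergodic theorem.

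A non-zero linear combination of $\operatorname{vec}(A_0)$ corresponds to $q(\theta)=\Lambda'\theta$ with $\Lambda\ne0$. Here $q$ and $\beta$ are odd in $\theta$, and $D$ is even. For fixed $z$, the proof of Lemma 3 shows that $\psi[D^{-1},\beta,h](\cdot,z)$ converges in $L^2(\mathbb R^G)+L^\infty(\mathbb R^G)$. At $\tau\theta\neq0$, the Fourier transform of the limit has modulus proportional to $w(z)|\tau|^{2-G}|q'D^{-1}z|$.

If $f_t>0$ and $\psi_t=0$ almost surely, this limit vanishes for almost every value of $Z_t$. Then $\theta'\Lambda D^{-1}Z_t=0$ almost surely for almost every $\theta$, which contradicts A4. □

**Lemma 1** *The following hold.*

*(i) $\int S^2d\sigma\le C$, and $p_{t\theta}$ and $R_0$ are twice continuously differentiable.*

*(ii) For $j=1,2$ and $0<h\le1$, both $\mathrm E\|(\mathcal K_h*p_{t\theta}-p_{t\theta})^{(j)}\|_\infty$ and $\sup_b\|\nabla^j(R_h-R_0)(b)\|$ are at most $CSh^{3-j}\sqrt{\ln(2+1/h)}$.*

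*(iii) If $\|b-\beta\|\le e$, then $\|\nabla^2R_0(b)+D\|\le CSe\sqrt{\ln(2+1/e)}$.*

*(iv) $R_0(\beta)-R_0(b)\ge c\|b-\beta\|^2$ on $\mathcal B$, and $D\succeq cI_K$.*

**Proof.** In polar coordinates,

$$\int S^2d\sigma\le C+C\,\mathrm E\int_{\|\xi\|\ge1}\|\xi\|^{8-G}|\varphi_t(\xi)|^2d\xi\le C,$$

by Plancherel's theorem and $8-G\le2s$. For any function $a\ge0$, the Cauchy–Schwarz inequality gives

$$\mathrm E\int a(\tau)|\varphi_t(\tau\theta)|\,d\tau\le S\Big(\int a(\tau)^2(1+|\tau|)^{-7}d\tau\Big)^{1/2}.$$

The characteristic function of $p_{t\theta}$ is $\tau\mapsto\varphi_t(\tau\theta)$, so we can apply this inequality to the Fourier inversion formula. The choice $a=1+\tau^2$ gives the differentiability in (i). The choice $a=|\tau|^j\min(1,h^2\tau^2)$ gives (ii). For (iii), take $a=\tau^2\min(1,|\tau|e)$ and use $w(z)\|z\|^2(1+\|z\|)\le1$ together with

$$|\exp(i\tau b'z)-\exp(i\tau\beta'z)|\le2(1+\|z\|)\min(1,|\tau|\,\|b-\beta\|). \tag{10}$$

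For $\|d\|\le2B+1$ we have $\min((d'z)^2,1)\ge c(d'z)^2(1+\|z\|)^{-2}$. Assumptions A3 and A4 then give the first part of (iv). Letting $b\to\beta$ gives the second. □

**Lemma 2** *There is a set $\Theta\subset\mathbb S$, random only through the first subsample, such that $\mathrm E\,\sigma(\mathbb S\setminus\Theta)\le CT^{-2}$ and, on $\Theta$,*

$$\sup_{b\in\mathcal B}\|\nabla^j(\widehat R_{1,\widehat h}-R_0)(b)\|\lesssim e_j\quad(j=1,2),\qquad\|\widetilde\beta-\beta\|\lesssim e_1.$$

**Proof.** Fix $\theta$. Split $I_1$ into residue classes modulo $\ell$. Each has of order $T/\ell^2$ elements, which may be treated as independent at negligible cost.

The summands of $\nabla^j\widehat R_{1,h}(b)$ are bounded by $Ch^{-j-1}$, have second moments at most $Ch^{-2j-1}$, and are Lipschitz in $b$ with constant $CT^2$. Apply Bernstein's inequality in each class, over the bandwidth grid and a $T^{-3}$-net of $\mathcal B$. Except with negligible probability,

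$$\sup_{b\in\mathcal B}\|\nabla^j(\widehat R_{1,h}-R_h)(b)\|\le v_j(h)\quad\text{for all grid points }h\text{ and }j=1,2. \tag{11}$$

Let $\Theta$ be the set of directions where (11) holds and $S\le T$. Fubini's theorem and Lemma 1(i) give the bound on its complement.

For $\theta\in\Theta$, let $h_*=(TS^2)^{-1/7}\ge T^{-3/7}$, so that

$$Sh_*^{3-j}=(Th_*^{2j+1})^{-1/2}=e_j.$$

Let $h_o$ be the largest grid point not exceeding $h_*$. For grid points $h\le h_o$, (11) and Lemma 1(ii) give $\sup_{\mathcal B}\|\nabla^j(\widehat R_{1,h}-R_0)\|\le2v_j(h)$. Thus $h_o$ passes the test in Step 1, and $\widehat h\ge h_o$. The test passed by $\widehat h$ then gives

$$\sup_{\mathcal B}\|\nabla^j(\widehat R_{1,\widehat h}-R_0)\|\le6v_j(h_o)\lesssim e_j.$$

Finally, by Lemma 1(iv) and the definition of $\widetilde\beta$,

$$c\|\widetilde\beta-\beta\|^2\le(\widehat R_{1,\widehat h}-R_0)(\widetilde\beta)-(\widehat R_{1,\widehat h}-R_0)(\beta)\lesssim e_1\|\widetilde\beta-\beta\|.\qquad\square$$

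**Lemma 3** *Let $M(\theta)$ and $b(\theta)$ be bounded measurable functions, and let $0<h'\le h\le1$.*

*(i) $\|\psi[D^{-1},\beta,h]\|_2\le C$, and*

$$\|\psi[M,b,h]-\psi[D^{-1},\beta,h']\|_2^2\le Ch+C\int\big(\|M-D^{-1}\|^2+\|b-\beta\|\big)d\sigma.$$

*(ii) If $|a(\theta,z)|\le\bar a(\theta)$, then*

$$\Big\|\int a(\theta,z)\,\mathcal K_h''(b'z-\theta'y)\,d\sigma\Big\|_2^2\le Ch^{-1}\int\bar a^2d\sigma.$$

**Proof.** Consider an absolutely convergent integral

$$u(y,z)=\iint k(\tau,\theta,z)\exp(-i\tau\theta'y)\,d\tau\,d\sigma,\qquad|k(\tau,\theta,z)|\le\bar k(\tau,\theta).$$

We claim that

$$\|u\|_2^2\le C\iint(1+|\tau|)^{1-G}\,\bar k^2\,d\tau\,d\sigma. \tag{12}$$

The part with $|\tau|\le1$ is bounded pointwise by the Cauchy–Schwarz inequality. For fixed $z$, the part with $\tau>1$ is the Fourier transform of a constant times

$$\|\xi\|^{1-G}k(\|\xi\|,\xi/\|\xi\|,z)\,1\{\|\xi\|>1\}.$$

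By Plancherel's theorem, its squared Lebesgue norm in $y$ is at most $C\iint_{\tau>1}\tau^{1-G}\bar k^2\,d\tau\,d\sigma$. The part with $\tau<-1$ is treated in the same way. Conditioning on $\mathcal F_{t-1}$ and using $f_t\le L$ proves (12).

Now use $G\ge5$ and

$$\mathcal K_h^{(j)}(x)=(2\pi)^{-1}\int(i\tau)^j\exp(i\tau x-h^2\tau^2/2)\,d\tau.$$

For the first claim in (i), take $\bar k=C|\tau|$. For the second, (10) allows

$$\bar k=C|\tau|\big\{\|M-D^{-1}\|+\min(1,|\tau|\,\|b-\beta\|)+\min(1,|\tau|h)\big\},$$

and $\int(1+|\tau|)^{-2}\min(1,\tau^2x^2)\,d\tau\le Cx$ for $x\ge0$. For (ii), take $\bar k=\bar a\,\tau^2\exp(-h^2\tau^2/2)$. □

The lower bounds use small perturbations of the normal density.

**Lemma 4** *There are $c_0,C>0$ with the following property. If $\max_{j\le2}\|(p-\phi)^{(j)}\|_\infty\le c_0$, then $p$ has a unique maximizer $m(p)$, and*

$$p(m(p))-p(m(p)+x)\ge c_0\min(x^2,1)\quad\text{for all }x.$$

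*For two such functions, $|m(p)-m(\widetilde p)|\le C\|p'-\widetilde p'\|_\infty$.*

**Proof.** For small $c_0$ there is an absolute constant $c>0$ such that $p''\le-c$ on $[-1/2,1/2]$ and $p(x)\le p(0)-c$ for $|x|\ge1/2$. This gives uniqueness and the growth bound, after reducing $c_0$ if necessary. It also gives

$$c\,|m(p)-m(\widetilde p)|\le|p'(m(\widetilde p))|=|(p'-\widetilde p')(m(\widetilde p))|.\qquad\square$$

Let $\phi_G$ be the standard normal density on $\mathbb R^G$. For a function $g$ on $\mathbb R^G$, let $g^\theta(x)$ be its integral over the hyperplane $\{y:\theta'y=x\}$.

In both remaining proofs the observations are independent, and $Z_t$ is uniform on the $K$ coordinate vectors. The density of $Y_t$ is $f$ when $Z_t$ is the first of these vectors, and $\phi_G$ otherwise. The $(1,1)$ element of $A_0$ is then

$$\mu(f)=G\int\theta_1\,m(f^\theta)\,d\sigma.$$

Such a sample can be simulated from $T$ independent draws from $f$. It therefore suffices to bound the error of possibly randomized estimators of $\mu(f)$ based on those draws.

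**Proof of Theorem 4** Fix $\epsilon\in(0,1/2)$ and put $N=T^{(1+\epsilon)/5}$. We show that an error of order $N^{-\kappa-\epsilon}$ is unavoidable with probability $1/2-o(1)$. Since $\epsilon$ is arbitrary, this proves the theorem. Constants may now depend on $\epsilon$.

Define $\Delta$ by $\Delta^{1-G}=N^{G-\kappa-\epsilon}$. Since $1\le\kappa\le G-1$, we have $\Delta\to0$ and $N\Delta\ge N^{\epsilon/(G-1)}$. Choose $n\asymp\Delta^{1-G}$ points of $\mathbb S$ within angle $\pi/6$ of the first coordinate vector, at mutual angles of at least $4\Delta$. Since $G+2s-5\le\kappa$,

$$nN^{2s-5}\le CN^{-\epsilon}. \tag{13}$$

Fix an integer $r\ge G$ such that $n(N\Delta)^{-r}\le N^{-4}$ for large $T$. Fix also an even integer $k>2G/\epsilon$.

*Step 1: a perturbation localized in direction.* Let $\omega$ be the $r$th derivative of a non-zero, smooth, compactly supported function on $\mathbb R$. Let $\chi$ be a smooth radial probability density on $\mathbb R^{G-1}$, supported where the norm lies in $[1,2]$. For $\eta\in\mathbb S$, identify $\eta^\perp$ with $\mathbb R^{G-1}$ and set

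$$g_\eta(y)=\phi(0)N^{-2}\,\omega(N\eta'y)\,\chi(y-\eta\eta'y).$$

This function integrates to zero and is supported in $1\le\|y\|\le3$. For $v\in\mathbb R^{G-1}$, put

$$\Omega_v(x)=\int_{\mathbb R^{G-1}}\omega(x-v'y)\chi(y)\,dy.$$

This is the convolution of $\omega$ with a one-dimensional marginal of $\chi$ scaled by $\|v\|$. For $\|v\|\ge1$, move all derivatives onto that marginal. For $\|v\|\le1$, differentiate $\omega$. We obtain

$$\|\Omega_v^{(j)}\|_\infty\le C_j(1+\|v\|)^{-r-j-1}\quad\text{for all }j\ge0. \tag{14}$$

Write a direction with $\eta'\theta>0$ as $\theta=(N\eta+v)/\varrho$, where $v\perp\eta$ and $\varrho=(N^2+\|v\|^2)^{1/2}$. Then $\|v\|$ is $N$ times the tangent of the angle between $\theta$ and $\eta$. A change of variables, (14), and $\varrho\le N(1+\|v\|)$ give

$$g_\eta^\theta(x)=\phi(0)\varrho N^{-3}\Omega_v(\varrho x),\qquad\|(g_\eta^\theta)^{(j)}\|_\infty\le CN^{j-2}(1+\|v\|)^{-r}\quad(j\le2). \tag{15}$$

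Directions with $\eta'\theta<0$ follow by reflection, and $g_\eta^\theta=0$ when $\eta'\theta=0$.

*Step 2: its effect is not a polynomial of low degree.* For $|z|$ below a small constant, the contraction equation $x=z\Omega_v'(x)$ has a unique solution $x(z,v)$. By implicit differentiation and (14), this solution and its first $k+1$ derivatives in $z$ are $O((1+\|v\|)^{-r})$. Hence

$$F(z)=\int_{\mathbb R^{G-1}}x(z,v)\,dv$$

may be differentiated under the integral. Lagrange's inversion formula states that the $k$th derivative of $x(\cdot,v)$ at zero equals the $(k-1)$th derivative of $(\Omega_v')^k$ at zero. Therefore

$$F^{(k)}(0)=\Xi^{(k-1)}(0),\qquad\text{where }\ \Xi(x)=\int\Omega_v'(x)^k\,dv.$$

Since $k$ is even and $\Omega_0=\omega$, the function $\Xi$ is not identically zero. By dominated convergence it vanishes at infinity, so it is not a polynomial. Thus $\Xi^{(k-1)}$ is non-zero somewhere. Translating $\omega$ translates $\Xi$, so we may assume that $F^{(k)}(0)\ne0$.

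Let $m_z(\theta)=m(\phi+zg_\eta^\theta)$. Its first-order condition is

$$\varrho m_z\exp(-m_z^2/2)=z(\varrho/N)^3\,\Omega_v'(\varrho m_z).$$

Lemma 4 and (15) give $N|m_z|\le C(1+\|v\|)^{-r}$. It follows that $Nm_z\to x(z,v)$ for each fixed $v$.

Let $\mathcal C_\eta$ be the open cap of angular radius $\Delta$ about $\eta$. By rotational symmetry,

$$2G\int_{\mathcal C_\eta}\theta\,m_z(\theta)\,d\sigma=\eta\,F_N(z)$$

for a scalar function $F_N$ that does not depend on $\eta$. In the coordinates above, $d\sigma$ is a constant times $N^{1-G}(N/\varrho)^Gdv$, and the cap is $\|v\|<N\tan\Delta$. Since $N\Delta\to\infty$, dominated convergence gives

$$N^GF_N(z)\to c_GF(z),\qquad c_G>0. \tag{16}$$

*Step 3: two priors.* For a small $a>0$, place mass $2^{1-k}\binom kj$ at $(j-k/2)a$, for $j=0,\dots,k$. The even values of $j$ define a probability $\pi_0$, and the odd values define a probability $\pi_1$. Both are symmetric about zero. Their difference is a multiple of a $k$th finite difference, so they have the same moments of orders below $k$. As $a\to0$,

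$$\int F\,d\pi_0-\int F\,d\pi_1=2^{1-k}a^k\big(F^{(k)}(0)+o(1)\big).$$

Fix $a$, independently of $T$, so small that this is non-zero and that (15) bounds $\|(zg_\eta^\theta)^{(j)}\|_\infty$ by $c_0/2$ for $|z|\le ka/2\le1$ and $j\le2$.

Draw $\eta_1,\dots,\eta_n$ independently, each uniform on the cap of radius $\Delta$ about the corresponding chosen point. Independently, draw $\zeta_1,\dots,\zeta_n$ as a random sample from $\pi_0$ under the first prior, and from $\pi_1$ under the second. Set

$$f=\phi_G+g,\qquad g=\sum_{i=1}^n\zeta_i\,g_{\eta_i}.$$

If $f$ takes negative values, replace it by $\phi_G$.

*Step 4: membership of $\mathcal P$.* The bounds in this step hold for any assignment of the laws $\pi_0$ and $\pi_1$ to the individual $\zeta_i$. By independence, the zero means, and (13),

$$\mathrm E\|g\|_{H^s}^2\le CnN^{2s-5}\to0.$$

The caps are disjoint, so for $\|y\|\ge1$,

$$\operatorname{Var}g(y)\le CN^{-4}\Delta^{1-G}\,\sigma\{\eta:|\eta'y|\le C/N\}\le CnN^{-5}\le CN^{-\epsilon}.$$

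Each summand of $g$ is $O(N^{-2})$, and $g$ is Lipschitz with constant $Cn$. Let $\underline\phi$ be the minimum of $\phi_G$ on $\|y\|\le3$. Bernstein's inequality on a net of polynomial size gives

$$\Pr(\|g\|_\infty>\underline\phi/4)\le\exp(-N^{\epsilon/2}). \tag{17}$$

The caps $\pm\mathcal C_{\eta_i}$ are also disjoint. By (15), the terms with $\theta\notin\pm\mathcal C_{\eta_i}$ contribute a total of at most $Cn(N\Delta)^{-r}\le CN^{-4}$ to $g^\theta$ and its first two derivatives. At most one other term is present. Lemma 4 therefore applies in every direction, and all the modes are $O(1/N)$. With probability tending to one, the resulting law belongs to $\mathcal P$, for a constant $L_0$ that does not depend on $\epsilon$.

*Step 5: the parameters are separated.* By Lemma 4, dropping the terms with $\theta\notin\pm\mathcal C_{\eta_i}$ changes $m(f^\theta)$ by $O(N^{-4})$. Since $m(f^\theta)$ is odd in $\theta$, outside the event in (17) we have

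$$\mu(f)=\sum_{i=1}^n\eta_{i1}F_N(\zeta_i)+O(N^{-4}),$$

where $\eta_{i1}\ge1/2$ is the first coordinate of $\eta_i$. By (16) and Step 3, the expectations of this sum under the two priors differ by at least $cnN^{-G}\asymp N^{-\kappa-\epsilon}$. Its standard deviation under either prior is $O(\sqrt n\,N^{-G})$, which is of smaller order.

*Step 6: the samples are indistinguishable.* Pass from one prior to the other by changing the law of one $\zeta_i$ at a time. At the $i$th change, condition on all the directions and on the other coefficients. Let

$$f_-=\phi_G+\sum_{j\ne i}\zeta_jg_{\eta_j}.$$

Except with the probability in (17), $f_-\ge\underline\phi/2$ on $\|y\|\le3$. In that case $f_-+zg_{\eta_i}$ is a density for every $|z|\le1$.

Put $u=g_{\eta_i}/f_-$. Under $f_-$ it has mean zero, and $T\,\mathrm Eu^2\le CTN^{-5}=CT^{-\epsilon}$. The likelihood ratio of the sample is

$$\prod_{t=1}^T(1+zu(Y_t))=\sum_{j=0}^Tz^jU_j,$$

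where $U_j$ is the $j$th elementary symmetric polynomial in $u(Y_1),\dots,u(Y_T)$. Under $f_-$ the $U_j$ are orthogonal, with $\mathrm EU_j^2\le(CT^{-\epsilon})^j$.

Integration against $\pi_0-\pi_1$ removes every term with $j<k$. The two conditional mixtures are therefore within total variation distance $CT^{-k\epsilon/2}$. Summing over $i$, the laws of the sample under the two priors are within

$$Cn\big(T^{-k\epsilon/2}+\exp(-N^{\epsilon/2})\big)\to0,$$

because $n\le T^G$ and $k\epsilon/2>G$.

Consequently, the two error probabilities of any test between the priors sum to at least $1-o(1)$. Any estimator defines a test, by selecting the nearer of the two expectations in Step 5. By Steps 4 and 5, its error must exceed a constant times $N^{-\kappa-\epsilon}$ with probability at least $1/2-o(1)$, for some law in $\mathcal P$. □

**Proof of Theorem 5** Let $g$ be smooth and odd, with compact support in $0<\|y\|<1$, and put $f=\phi_G+T^{-1/2}g$. By Lemma 4, the corresponding law is in $\mathcal P$ for large $T$. The first-order condition gives, uniformly in $\theta$,

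$$m(f^\theta)=T^{-1/2}(g^\theta)'(0)/\phi(0)+O(T^{-1}).$$

The back-projection formula for the Radon transform (Natterer, 1986, Chapter II) states that

$$\int g^\theta(\theta'v)\,d\sigma=c\int g(y)\|y-v\|^{-1}dy,$$

with $c>0$ depending only on $G$. Differentiating in $v_1$ at $v=0$, we obtain

$$\sqrt T\,\mu(f)\to\frac{Gc}{\phi(0)}\int g(y)\,\frac{y_1}{\|y\|^3}\,dy.$$

For $G\le4$, the odd function $y_1/\|y\|^3$ is not square integrable on the unit ball. Given $x,\epsilon>0$, we can therefore choose $g$ so that this limit exceeds $2x$ while $\int g^2/\phi_G\le\epsilon$.

The $\chi^2$ divergence between the samples from $f$ and from $\phi_G$ is then at most $\exp(\epsilon)-1$, and $\mu(\phi_G)=0$. For large $T$, under one of these two laws, any estimator errs by more than $xT^{-1/2}$ with probability at least $\frac12\big(1-\sqrt{\exp(\epsilon)-1}\big)$. Let $\epsilon\to0$. □

### A2. Two facts about the error distribution

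*Strongly log-concave errors.* Let $\varepsilon_t$ have a density equal to $\exp(-c\|y\|^2)$ times a log-concave function, with $c>0$. Such a density is bounded by a multiple of a normal density, so it and its projections are uniformly bounded.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Each projected density $p$ is therefore $\exp(-cx^2)$ times a log-concave function. For $G\ge8$ it is continuous in almost every direction, by the argument for Lemma 1(i), which does not use A3. At its mode $m$ it satisfies

$$p(m+x)\le p(m)\exp(-cx^2).$$

Integrating gives $p(m)\ge\sqrt{c/\pi}$, and the growth condition in A3 follows. Multiplying the errors by a factor bounded above and away from zero changes only the constants.

*Additive modes and independence imply symmetry.* Let the elements of $\varepsilon$ be independent, with densities in the Schwartz class and characteristic functions $\varphi_1,\dots,\varphi_G$. Suppose that, for some vector $a$, $\theta'a$ is a mode of $\theta'\varepsilon$ for every $\theta$. Translate so that $a=0$.

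For $x>0$, the densities of $x\varepsilon_1+\varepsilon_2$ and $x\varepsilon_1-\varepsilon_2$ both have zero derivative at the origin. Adding the two inversion formulas gives

$$\int_0^\infty\tau\operatorname{Im}\varphi_1(x\tau)\operatorname{Re}\varphi_2(\tau)\,d\tau=0.$$

Multiply by $x^{z-1}$ and integrate over $x>0$. For $0<\operatorname{Re}z<2$,

$$\int_0^\infty x^{z-1}\operatorname{Im}\varphi_1(x)\,dx\cdot\int_0^\infty\tau^{1-z}\operatorname{Re}\varphi_2(\tau)\,d\tau=0.$$

Both factors are analytic in $z$. The Mellin transform is injective, so the second factor is not identically zero, and the first must vanish. Hence $\operatorname{Im}\varphi_1=0$, and $\varepsilon_1$ is symmetric. The same argument applies to every element.

## REFERENCES

Bickel, P.J. and Ritov, Y. (1988). "Estimating integrated squared density derivatives: Sharp best order of convergence estimates," *Sankhyā A*, 50, 381-393.

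Billingsley, P. (1961). "The Lindeberg-Lévy theorem for martingales," *Proceedings of the American Mathematical Society*, 12, 788-792.

Birgé, L. and Massart, P. (1995). "Estimation of integral functionals of a density," *Annals of Statistics*, 23, 11-29.

Cai, T.T. and Low, M.G. (2011). "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 39, 1012-1041.

Chacón, J.E. and Fernández Serrano, J. (2024). "Mode-based estimation of the center of symmetry," arXiv:2406.08241.

Durocher, S. and Kirkpatrick, D. (2009). "The projection median of a set of points," *Computational Geometry*, 42, 364-375.

Galarza, C.E., Mercado Londoño, S.L. and Lachos, V.H. (2026). "Parametric modal SARIMA models with skewed distributions," arXiv:2611.17507.

Kemp, G.C.R., Parente, P.M.D.C. and Santos Silva, J.M.C. (2015). "Dynamic vector mode regression," University of Essex, Department of Economics, Discussion Paper 761.

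Kemp, G.C.R. and Santos Silva, J.M.C. (2012). "Regression towards the mode," *Journal of Econometrics*, 170, 92-101.

Klemelä, J. (2005). "Adaptive estimation of the mode of a multivariate density," *Journal of Nonparametric Statistics*, 17, 83-105.

Kong, L. and Mizera, I. (2012). "Quantile tomography: Using quantiles with multivariate data," *Statistica Sinica*, 22, 1589-1610.

Lee, M.J. (1993). "Quadratic mode regression," *Journal of Econometrics*, 57, 1-19.

Lepski, O.V. (1990). "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35, 454-466.

Lepski, O.V., Nemirovski, A. and Spokoiny, V. (1999). "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113, 221-253.

Lepski, O.V. and Rebelles, G. (2020). "Structural adaptation in the density model," arXiv:2002.10850.

Natterer, F. (1986). *The mathematics of computerized tomography.* Stuttgart: Teubner.

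Peres, Y. and Schlag, W. (2000). "Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions," *Duke Mathematical Journal*, 102, 193-251.

Powell, J.L., Stock, J.H. and Stoker, T.M. (1989). "Semiparametric estimation of index coefficients," *Econometrica*, 57, 1403-1430.

Prékopa, A. (1973). "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, 34, 335-343.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). "Higher order influence functions and minimax estimation of nonlinear functionals," in *Probability and statistics: Essays in honor of David A. Freedman*, IMS Collections, 2, 335-421.

Romano, J.P. (1988). "On weak convergence and optimality of kernel density estimates of the mode," *Annals of Statistics*, 16, 629-647.

Sando, K. and Hino, H. (2020). "Modal principal component analysis," arXiv:2008.03400.

Yu, B. (1994). "Rates of convergence for empirical processes of stationary mixing sequences," *Annals of Probability*, 22, 94-116.

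Zhang, T., Kato, K. and Ruppert, D. (2020). "Bootstrap inference for quantile-based modal regression," arXiv:2006.00952.
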